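# A Short Proof of the Support Condition for Block Generalized Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

Block generalized orthogonal matching pursuit (BgOMP) selects $N$ blocks per iteration to recover a signal with $K$ nonzero blocks. Suppose that the block restricted isometry constant of order $Nk+N+K-k$ is below $1/\sqrt{K/N+1}$ and that the nonzero blocks are large enough relative to an $\ell_2$ bound on the noise. A theorem of Xia et al. then guarantees that each of the first $k+1$ iterations finds a new support block, as long as one is missing. This paper proves that theorem, with the same order and constants, from the triangle inequality and a two-term Cauchy–Schwarz inequality. For order $NK+1$, the whole support is found within $K$ iterations.

## 1. Introduction

The BgOMP algorithm [1] is the block version of generalized orthogonal matching pursuit (gOMP) [2]. Xia et al. [3, Theorem 1] gave a support condition for it under bounded noise, in terms of the block restricted isometry property (RIP). Their threshold $1/\sqrt{K/N+1}$ goes back to Mo [4] for scalar blocks and $N=1$. It was obtained for gOMP in [5, 6], for block signals with $N=1$ in [7], and for block signals with general $N$ in [8].

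The proofs in [3–6, 8] rest on an identity of Mo. A lower bound for the gap between correct and incorrect correlations is written as a difference of two squared norms, using two test vectors and a specially tuned parameter. Li and Wen [9] weaken the noise condition for $N=1$ with an identity of the same kind. The proofs in [3, 5, 9] also need the RIP of a projected sensing matrix.

The aim of this paper is to prove the theorem of [3] without these tools. The RIP says that the vector of correlations is close to the current estimation error, whereas an iteration that misses the support forces the two apart. One chain of inequalities, (10) below, compares these facts.

The ingredients have precedents. Davenport and Wakin [10] compare the correlations with the unrecovered signal entry by entry. Comparing the correlation energy on selected and missed indices is familiar from CoSaMP [11] and gOMP [2]. The closest argument in method is Foucart's analysis of hard thresholding pursuit [12], which uses the estimates behind our Lemma 1 and merges two disjoint pieces of a vector at the cost of a factor $\sqrt2$. Our contribution is to observe that a weighted form of this step, together with the normal equations, gives exactly the threshold for BgOMP and handles the noise at the same time.

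## 2. Preliminaries

The measurements are

$$\mathbf Y=\mathbf A\mathbf x+\mathbf v, \tag{1}$$

where $\mathbf A\in\mathbb R^{M\times Ld}$, the signal $\mathbf x$ consists of $L$ blocks $\mathbf x_i\in\mathbb R^d$, and $\mathbf v$ is noise. The columns of $\mathbf A$ need not be normalized.

For a set $S$ of block indices, $\mathbf z_S$ and $\mathbf A_S$ denote the corresponding subvector and column submatrix. The set of indices of the nonzero blocks of $\mathbf z$ is $\operatorname{supp}(\mathbf z)$. We write $\Omega=\operatorname{supp}(\mathbf x)$ and $K=|\Omega|\ge1$. The block restricted isometry constant $\delta_s$ is the least $\delta\ge0$ such that

$$(1-\delta)\|\mathbf z\|_2^2\le\|\mathbf A\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2\quad\text{whenever }|\operatorname{supp}(\mathbf z)|\le s. \tag{2}$$

BgOMP is given in Algorithm 1. The listing in [3] restricts the search to the unknown set $\Omega$, evidently by a misprint. As in the proof there, the search ranges over all blocks.

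> **Input:** $\mathbf A$, $\mathbf Y$, an integer $1\le N\le L$, a tolerance $\varepsilon\ge0$, and an iteration limit $k+1$.
>
> **Initialization:** $t=0$, $S_0=\emptyset$, $\hat{\mathbf x}^0=\mathbf 0$, $\mathbf r^0=\mathbf Y$.
>
> **While** $t\le k$ and $\|\mathbf r^t\|_2>\varepsilon$:
>
> 1. Let $W$ consist of $N$ indices $i$ with the largest $\|\mathbf A_i^T\mathbf r^t\|_2$, breaking ties arbitrarily.
> 2. Set $S_{t+1}=S_t\cup W$.
> 3. Let $\hat{\mathbf x}^{t+1}$ minimize $\|\mathbf Y-\mathbf A\mathbf z\|_2$ subject to $\operatorname{supp}(\mathbf z)\subseteq S_{t+1}$.
> 4. Set $\mathbf r^{t+1}=\mathbf Y-\mathbf A\hat{\mathbf x}^{t+1}$ and increase $t$ by one.
>
> **Output:** $S_t$ and $\hat{\mathbf x}^t$.

ALGORITHM 1: The BgOMP iteration.

The normal equations of the least squares problem give

$$\mathbf A_i^T\mathbf r^t=\mathbf 0\quad\text{for all } i\in S_t. \tag{3}$$

## 3. Analysis of BgOMP

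We need one standard consequence of (2).

**Lemma 1.** *Let $\operatorname{supp}(\mathbf h)\subseteq U$ with $|U|\le s$, and let $\mathbf c=\mathbf A^T(\mathbf A\mathbf h+\mathbf v)$. Then*

$$\|(\mathbf h-\mathbf c)_U\|_2\le\delta_s\|\mathbf h\|_2+\sqrt{1+\delta_s}\,\|\mathbf v\|_2. \tag{4}$$

Its short proof is in Appendix A.

**Theorem 1.** *Let $\|\mathbf v\|_2\le\varepsilon$ and let $k\ge0$ be an integer. Suppose that*

$$\delta:=\delta_{Nk+N+K-k}<\frac1{\sqrt{K/N+1}} \tag{5}$$

*and*

$$\mu:=\min_{i\in\Omega}\|\mathbf x_i\|_2>\frac{2\varepsilon}{1-\sqrt{K/N+1}\,\delta}. \tag{6}$$

*Then the following hold throughout Algorithm 1.*

*(i) Every iteration selects an index of $\Omega$ that was not selected before.*

*(ii) $\|\mathbf r^t\|_2\le\varepsilon$ if and only if $\Omega\subseteq S_t$.*

*(iii) If $\Omega\subseteq S_t$, then $\|\mathbf x-\hat{\mathbf x}^t\|_2\le\|\mathbf v\|_2/\sqrt{1-\delta}$, and the $K$ blocks of $\hat{\mathbf x}^t$ of largest norm are exactly those indexed by $\Omega$.*

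*In particular, if (5) and (6) hold with $k=K-1$, that is, with order $NK+1$, then BgOMP stops after at most $K$ iterations with $\Omega\subseteq S_t$. If also $\mathbf v=\mathbf 0$, it returns $\mathbf x$.*

Conditions (5) and (6) are those of [3, Theorem 1], and (i) is the support condition proved there. Parts (ii) and (iii) make the accompanying claim of successful recovery precise.

*Proof.* Put $\rho=\sqrt{K/N+1}$ and $s=Nk+N+K-k$. We use induction on $t$. Suppose that $t$ iterations have been completed, $0\le t\le k+1$, and that each satisfied (i). Define

$$V=\Omega\cup S_t,\qquad T=\Omega\setminus S_t,\qquad m=|T|,\qquad \mathbf h=\mathbf x-\hat{\mathbf x}^t.$$

Each iteration added at most $N-1$ indices outside $\Omega$. Hence $|V|\le K+(N-1)t\le s$, and $|V|+N\le s$ if $t\le k$. From the definitions and $\mathbf h_T=\mathbf x_T$,

$$\mathbf r^t=\mathbf A\mathbf h+\mathbf v,\qquad \operatorname{supp}(\mathbf h)\subseteq V,\qquad \|\mathbf h\|_2\ge\sqrt m\,\mu. \tag{7}$$

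*Step 1: stopping.* Since $\sqrt{1-\delta}\ge1-\delta\ge1-\rho\delta$, condition (6) gives

$$\sqrt{1-\delta}\,\mu>2\varepsilon. \tag{8}$$

If $m\ge1$, then (2), (7) and (8) yield $\|\mathbf r^t\|_2\ge\sqrt{1-\delta}\,\mu-\varepsilon>\varepsilon$. If $m=0$, then $\mathbf x$ is feasible in the least squares problem, so $\|\mathbf r^t\|_2\le\|\mathbf v\|_2\le\varepsilon$. This proves (ii).

*Step 2: selection.* Suppose that another iteration is performed, so that $t\le k$ and, by Step 1, $m\ge1$. Let $\mathbf c=\mathbf A^T\mathbf r^t$, and assume for a contradiction that the selected set $W$ misses $T$.

By the selection rule, no block of $\mathbf c_T$ has larger norm than any block of $\mathbf c_W$. Averaging gives $\|\mathbf c_T\|_2^2/m\le\|\mathbf c_W\|_2^2/N$. Since $V=T\cup S_t$ and $\mathbf c$ vanishes on $S_t$ by (3), this reads

$$\|\mathbf c_V\|_2\le\sqrt{m/N}\,\|\mathbf c_{W\setminus V}\|_2. \tag{9}$$

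Therefore

$$\begin{aligned}
\|\mathbf h\|_2&\le\|(\mathbf h-\mathbf c)_V\|_2+\|\mathbf c_V\|_2\\
&\overset{(a)}{\le}\|(\mathbf h-\mathbf c)_V\|_2+\sqrt{m/N}\,\|(\mathbf h-\mathbf c)_{W\setminus V}\|_2\\
&\overset{(b)}{\le}\sqrt{1+m/N}\,\|(\mathbf h-\mathbf c)_{V\cup W}\|_2\\
&\overset{(c)}{\le}\sqrt{1+m/N}\,\bigl(\delta\|\mathbf h\|_2+\sqrt{1+\delta}\,\varepsilon\bigr)\\
&\overset{(d)}{\le}\rho\delta\|\mathbf h\|_2+2\sqrt m\,\varepsilon,
\end{aligned} \tag{10}$$

where (a) uses (9) and $\mathbf h_{W\setminus V}=\mathbf 0$; (b) is the Cauchy–Schwarz inequality in $\mathbb R^2$; (c) is Lemma 1, as $|V\cup W|\le s$; and (d) uses $m\le K$, $1+m/N\le2m$ and $1+\delta\le2$.

Combining (10) with (7) gives $(1-\rho\delta)\mu\le2\varepsilon$, which contradicts (6). Thus $W$ meets $T$. This completes the induction and proves (i).

*Step 3: accuracy.* If $m=0$, then $\mathbf h$ is supported in $S_t$, so $\mathbf A\mathbf h$ is orthogonal to $\mathbf r^t$ by (3). Hence

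$$\|\mathbf v\|_2=\|\mathbf r^t-\mathbf A\mathbf h\|_2\ge\|\mathbf A\mathbf h\|_2\ge\sqrt{1-\delta}\,\|\mathbf h\|_2.$$

By (8), $\|\mathbf h\|_2<\mu/2$. The blocks of $\hat{\mathbf x}^t$ therefore have norm above $\mu/2$ on $\Omega$ and below $\mu/2$ elsewhere, which proves (iii).

Finally, let $k=K-1$. Either the residual test stops the algorithm, or $K$ iterations are performed. Then $\Omega\subseteq S_t$ follows from (ii) in the first case and from (i) in the second. $\square$

Step (b) is what produces the constant in (5). Bounding the two terms before it separately would give the factor $1+\sqrt{m/N}$, and with it the older threshold $1/(\sqrt{K/N}+1)$ of [13].

The proof also allows a weaker noise condition. Steps 1 and 3 use (6) only through (8), and in (d) we may use $1+m/N\le m(1+1/N)$ and keep the factor $\sqrt{1+\delta}$. Thus, under (5), Theorem 1 remains true with (6) replaced by

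$$\mu>\max\left\{\frac{\sqrt{(1+1/N)(1+\delta)}\;\varepsilon}{1-\sqrt{K/N+1}\,\delta},\ \frac{2\varepsilon}{\sqrt{1-\delta}}\right\}. \tag{11}$$

For order $NK+1$, this is the condition in the arXiv version of [8, Theorem 3.5], with the factor $\sqrt{2K}$ reduced to $\sqrt{1+1/N}$.

Chen and Ge [8, Theorem 3.4] showed, by computing a characteristic polynomial, that the first iteration can miss the support when equality holds in (5). The equality case of (10) leads to a brief construction of such an example.

**Theorem 2.** *For all positive integers $K$, $N$ and $d$, there exist a square matrix $\mathbf A$ with $K+N$ column blocks, whose columns are not necessarily normalized, and a signal $\mathbf x$ with $K$ nonzero blocks, with the following properties. First, $\delta_s=1/\sqrt{K/N+1}$ for all $s\ge K+N$. Second, for $\mathbf v=\mathbf 0$, $\varepsilon=0$ and a suitable breaking of ties, the first iteration of BgOMP selects no index of $\Omega$.*

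*Proof.* Fix a unit vector $\mathbf a\in\mathbb R^d$. Let $\mathbf x$ have $K$ blocks equal to $\mathbf a$ followed by $N$ zero blocks, and let all $K+N$ blocks of $\mathbf c$ equal $\frac K{K+N}\mathbf a$. With $\rho=\sqrt{K/N+1}$,

$$\|\mathbf c-\mathbf x\|_2^2=\frac{KN^2+NK^2}{(K+N)^2}=\frac{\|\mathbf x\|_2^2}{\rho^2}. \tag{12}$$

The distinct vectors $\mathbf x$ and $\rho(\mathbf c-\mathbf x)$ have equal norms, so a Householder reflection $\mathbf R$ maps the first to the second. The symmetric matrix $\mathbf I+\mathbf R/\rho$ has eigenvalues $1\pm1/\rho>0$. Its positive square root $\mathbf A$ therefore has $\delta_s=1/\rho$ for $s\ge K+N$.

Moreover, $\mathbf A^T\mathbf Y=\mathbf x+\mathbf R\mathbf x/\rho=\mathbf c$. All blocks tie in the first iteration, so the $N$ indices outside $\Omega$ may be selected. $\square$

## 4. Conclusion

Under (5) and (6), the support condition for BgOMP follows from a direct comparison of the correlations $\mathbf A^T\mathbf r^t$ with the error $\mathbf x-\hat{\mathbf x}^t$. The proof keeps the RIP order and the constants of [3]. It needs no tuned identity, auxiliary test vectors, projected matrices or mixed-norm inequalities, and it also works under the weaker noise condition (11).

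## Appendix

### A

*Proof of Lemma 1.* By (2), the eigenvalues of the symmetric matrix $\mathbf A_U^T\mathbf A_U$ lie in $[1-\delta_s,1+\delta_s]$. Hence the spectral norms satisfy $\|\mathbf I-\mathbf A_U^T\mathbf A_U\|_2\le\delta_s$ and $\|\mathbf A_U^T\|_2\le\sqrt{1+\delta_s}$. Since $\mathbf A\mathbf h=\mathbf A_U\mathbf h_U$,

$$(\mathbf h-\mathbf c)_U=(\mathbf I-\mathbf A_U^T\mathbf A_U)\mathbf h_U-\mathbf A_U^T\mathbf v, \tag{A.1}$$

and the triangle inequality gives (4). $\square$

## References

[1] A. Manoj and A. P. Kannu, "Sinusoid signal estimation using generalized block orthogonal matching pursuit algorithm," in *Proceedings of the 2018 International Conference on Signal Processing and Communications (SPCOM)*, pp. 60–64, 2018.

[2] J. Wang, S. Kwon, and B. Shim, "Generalized orthogonal matching pursuit," *IEEE Transactions on Signal Processing*, vol. 60, no. 12, pp. 6202–6216, 2012.

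[3] C. Y. Xia, Z. L. Zhou, C.-B. Guo, Y. S. Hao, and C. B. Hou, "A new analysis for support performance with block generalized orthogonal matching pursuit," *Mathematical Problems in Engineering*, 2021.

[4] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708, 2015.

[5] J. Wen, Z. Zhou, D. Li, and X. Tang, "A novel sufficient condition for generalized orthogonal matching pursuit," arXiv:1603.01507, 2016.

[6] W. Chen and H. Ge, "A sharp bound on RIC in generalized orthogonal matching pursuit," arXiv:1604.03306, 2016.

[7] J. Wen, Z. Zhou, Z. Liu, M.-J. Lai, and X. Tang, "Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit," *Applied and Computational Harmonic Analysis*, vol. 47, no. 3, pp. 948–974, 2019.

[8] W. Chen and H. Ge, "A sharp recovery condition for block sparse signals by block orthogonal multi-matching pursuit," *Science China Mathematics*, vol. 60, no. 7, pp. 1325–1340, 2017. Theorem numbers refer to arXiv:1607.02809.

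[9] H. Li and J. Wen, "A new analysis for support recovery with block orthogonal matching pursuit," *IEEE Signal Processing Letters*, vol. 26, no. 2, pp. 247–251, 2019.

[10] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Transactions on Information Theory*, vol. 56, no. 9, pp. 4395–4401, 2010.

[11] D. Needell and J. A. Tropp, "CoSaMP: iterative signal recovery from incomplete and inaccurate samples," *Applied and Computational Harmonic Analysis*, vol. 26, no. 3, pp. 301–321, 2009.

[12] S. Foucart, "Hard thresholding pursuit: an algorithm for compressive sensing," *SIAM Journal on Numerical Analysis*, vol. 49, no. 6, pp. 2543–2563, 2011.

[13] S. Satpathi, R. L. Das, and M. Chakraborty, "Improving the bound on the RIP constant in generalized orthogonal matching pursuit," *IEEE Signal Processing Letters*, vol. 20, no. 11, pp. 1074–1077, 2013.
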